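# Worst-case size of the $J$- and $KP$-tests with weak instruments and heteroskedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lane and Windmeijer (2025) obtain weak-instrument limits for the $J$ and Kleibergen–Paap ($KP$) overidentification tests and rank the tests by simulation. We replace their limit theorem by an explicit approximation that is uniform in instrument strength, and we find the worst cases of the approximating laws. With $q$ overidentifying restrictions, the least favourable law of $J$ under homoskedasticity is $R+R^2/N^2$, where $R\sim\chi^2(q)$ and $N\sim N(0,1)$ are independent. When heteroskedasticity only rescales the error variance matrix, $J$ has asymptotic size one, whereas the same law bounds $KP$. This bound is sharp if there are at most twice as many instruments as endogenous regressors. Under general heteroskedasticity $KP$ also has size one, for every critical value, although its size is exactly nominal in a neighbourhood of homoskedasticity. Size-correct critical values grow linearly in the strength of the heteroskedasticity for $KP$, and quadratically for $J$.

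**Keywords:** Overidentification tests, weak instruments, heteroskedasticity, asymptotic size

## 1 Introduction

An instrumental variables (IV) estimator is only as credible as the exogeneity of its instruments. With $k_z$ instruments and $k_x<k_z$ endogenous regressors, the $q=k_z-k_x$ surplus restrictions can be tested. Two heteroskedasticity-robust choices are the $J$-test of Hansen (1982) and the rank test of Kleibergen and Paap (2006). Windmeijer (2018) identifies them as the robust score test evaluated at 2SLS and at LIML. Both are asymptotically $\chi^2(q)$ when instruments are valid and strong.

Lane and Windmeijer (2025), hereafter LW, extend the weak-instrument analysis of Staiger and Stock (1997) to these statistics. Their main result, Theorem 3.7, gives the null limit along a fixed local-to-zero first stage of full rank. It takes the convergence of the variance estimator as an assumption (their Assumption 3.6), and it gives no bound on rejection probabilities. Their recommendation of $KP$ therefore rests on numerical evidence.

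We strengthen that theorem in two steps. First, we prove an explicit Gaussian approximation from moment conditions alone, uniformly over all first stages. Second, we maximise the resulting rejection probabilities over the nuisance parameters. Our main result, Theorem 3.4, gives exact asymptotic sizes at every critical value, apart from one case where we have bounds. For example, with one overidentifying restriction and a nominal 5% level, $J$ has size 34.1% under homoskedasticity. Under the scalar form of heteroskedasticity used in LW's simulations, $J$ has size 100% and $KP$ has size 34.1%. Under general heteroskedasticity both have size 100%.

The closest positive result is due to Guggenberger, Kleibergen, Mavroeidis and Chen (2012), who bound the LIML-based statistic by $\chi^2(q)$ under homoskedasticity. Hoekstra and Windmeijer (2026) study lower, conditional critical values for it. We show that the nominal size survives small heteroskedastic departures of arbitrary form. Valid tests are also known for other statistics. Guggenberger, Kleibergen and Mavroeidis (2024) estimate both factors of a Kronecker covariance, and Moreira, Newey and Sharifvaghefi (2026) use $\chi^2(k_z)$ critical values with the continuously updated statistic. Neither result covers $J$ or $KP$.

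On the negative side, Chen and Fang (2019) show by example that $KP$ can over-reject at a rank-deficient matrix. Their covariance matrix has an antisymmetric block, which cannot occur in the model below. Davidson and MacKinnon (2015) analyse the homoskedastic Sargan statistic with one regressor as the instruments vanish and the error correlation tends to $\pm1$. Our least favourable sequence for $J$ approaches that same point. What we add there is that no other configuration is worse, for any $k_x$.

Section 2 sets out the model and Section 3 contains the results. Section 4 relates them to LW's simulations, and Section 5 concludes. Proofs are in the Appendix.

## 2 Linear IV model, estimators and test statistics

The model is
$$y=X\beta+u,\qquad X=Z\Pi+V,$$
with $X$ of dimension $n\times k_x$ and $Z$ of dimension $n\times k_z$. Write $\varepsilon_i=(u_i,v_i')'$ and
$$Q=\mathbb E[z_iz_i'],\qquad \Sigma=\mathbb E[\varepsilon_i\varepsilon_i'],\qquad \Omega=\mathbb E[\varepsilon_i\varepsilon_i'\otimes z_iz_i'].$$
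Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $e_j$ is a coordinate vector, $P_B$ is the projection on the columns of $B$, and $M_B=I-P_B$. Matrix inequalities are in the positive semidefinite order, and $\le_{st}$ is first-order stochastic dominance.

**Assumption 2.1.** The dimensions $k_z>k_x\ge1$ are fixed. The $(z_i,\varepsilon_i)$ are i.i.d. with a law $F$, which may vary with $n$, and $\mathbb E[z_i\varepsilon_i']=0$.

**Assumption 2.2.** For some $\delta>0$, $F$ lies in the set $\mathcal F_\delta$ of laws for which $\mathbb E|z_i|^{4+\delta}+\mathbb E|\varepsilon_i|^{4+\delta}\le1/\delta$ and all eigenvalues of $Q$, $\Sigma$ and $\Omega$ are at least $\delta$.

Nothing is assumed about $\Pi$.

### 2.1 Estimators

Let $\hat u=y-X\hat\beta$. The 2SLS estimator minimises $\hat u'P_Z\hat u$ and has fitted first stage $\hat X=P_ZX$. LIML minimises $\hat u'P_Z\hat u/\hat u'\hat u$ and has fitted first stage $\hat X=Z(Z'M_{\hat u}Z)^{-1}Z'M_{\hat u}X$.

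### 2.2 Test statistics

Let the columns of $\tilde Z$ be a basis for the orthogonal complement of $\operatorname{col}(\hat X)$ in $\operatorname{col}(Z)$. The robust score statistic is
$$S_r(\hat\beta)=\hat u'\tilde Z\Big(\sum_{i=1}^n\hat u_i^2\tilde z_i\tilde z_i'\Big)^{-1}\tilde Z'\hat u .$$
It equals $J$ at 2SLS and $KP$ at LIML. For $S\in\{J,KP\}$, a class $\mathcal C$ of laws and a critical value $c>0$, the asymptotic size is
$$\mathrm{Sz}_S(c;\mathcal C)=\sup_{\delta>0}\ \limsup_{n\to\infty}\ \sup_{F\in\mathcal C\cap\mathcal F_\delta}\ \sup_{\beta,\Pi}\ \mathbb P(S>c).$$

### 2.3 Measures of heteroskedasticity

Let $\kappa$, $\kappa_\varepsilon$ and $\kappa_z$ be the smallest numbers for which
$$t\Sigma\otimes Q\le\Omega\le\kappa\,t\Sigma\otimes Q,\qquad \Sigma\otimes H\le\Omega\le\kappa_\varepsilon\Sigma\otimes H,\qquad G\otimes Q\le\Omega\le\kappa_zG\otimes Q$$
hold for some $t>0$, $H>0$ and $G>0$. Then $1\le\kappa_\varepsilon,\kappa_z\le\kappa$. If $\Omega=G\otimes H$, then $\kappa_\varepsilon$ and $\kappa_z$ are the ratios of the extreme eigenvalues of $\Sigma^{-1}G$ and of $Q^{-1}H$.

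We consider four classes.

- $\mathcal C_{\Sigma Q}$ has $\kappa=1$. It contains the homoskedastic models.
- $\mathcal C_{GQ}$ has $\kappa_z=1$. An example is a spherical $z_i$ with conditional variances depending only on $|z_i|$.
- $\mathcal C_{\Sigma H}$ has $\kappa_\varepsilon=1$. It contains *scalar heteroskedasticity*, $\mathbb E[\varepsilon_i\varepsilon_i'\mid z_i]=h(z_i)\Sigma$, for arbitrary $h$.
- $\mathcal C_{GH}$ allows $\Omega$ to be any Kronecker product.

The statistics and the three indices are invariant to nonsingular transformations of $z_i$, so from now on we set $Q=I$.

## 3 Weak instruments under heteroskedasticity

Both statistics are values of a single function. Take a $k_z\times(k_x+1)$ matrix $\Xi$ of full column rank and a nonzero matrix $A\ge0$. Define
$$\psi\in\arg\max_{\phi\ne0}\frac{\phi'A\phi}{|\Xi\phi|^2},\qquad \Omega_\psi=(\psi\otimes I)'\Omega(\psi\otimes I),$$
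$$s(\Xi,A,\Omega)=\min\big\{\phi'\Xi'\Omega_\psi^{-1}\Xi\phi:\ \phi'A\psi=\psi'A\psi\big\}.\tag{3.1}$$
Let $W=[u\ \ X]$, $\hat Q=Z'Z/n$ and $\hat z_i=\hat Q^{-1/2}z_i$. Put
$$\Xi_n=n^{-1/2}\sum_i\hat z_iw_i',\qquad \hat\Sigma=W'M_ZW/n,\qquad \hat\Omega=n^{-1}\sum_iw_iw_i'\otimes\hat z_i\hat z_i'.$$

**Lemma 3.1.** *Whenever these quantities are defined, $J=s(\Xi_n,e_1e_1',\hat\Omega)$ and $KP=s(\Xi_n,\hat\Sigma,\hat\Omega)$.*

The Gaussian counterparts are
$$J^*=s(\Xi,e_1e_1',\Omega),\qquad KP^*=s(\Xi,\Sigma,\Omega),$$
where $\Xi=[0\ \ C]+\Psi$, $C=\sqrt n\,\Pi$ and $\operatorname{vec}(\Psi)\sim N(0,\Omega)$.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold. For $S\in\{J,KP\}$ and each $\delta>0$,*
$$\sup_{F\in\mathcal F_\delta}\ \sup_{\beta,\Pi}\ \sup_{c}\ \big|\mathbb P(S>c)-\mathbb P(S^*>c)\big|\to0 .$$

Fixing a full-rank $C$ gives the limits in LW's Theorem 3.7 and Corollary 3.8, with the variance term now explicit. Theorem 3.2 also covers irrelevant instruments, strong instruments, and regressors identified at different rates. It implies
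$$\mathrm{Sz}_S(c;\mathcal C)=\sup_{F\in\mathcal C}\ \sup_C\ \mathbb P(S^*>c).\tag{3.2}$$

### 3.1 Overidentification testing

Let $R_\nu\sim\chi^2(\nu)$ and $N\sim N(0,1)$ be independent, and define
$$L_\nu(x)=xR_\nu+\frac{x^2R_\nu^2}{N^2},\qquad L_\nu=L_\nu(1).$$
The following bounds hold for arbitrary heteroskedasticity.

**Lemma 3.3.** *Let $\nu=q$ if $\Omega$ is a Kronecker product, and $\nu=k_z$ otherwise. For every $C$:*

*(a) $KP^*\le_{st}\kappa R_\nu$.*

*(b) $KP^*\le_{st}L_\nu(\kappa_\varepsilon)$.*

*(c) $J^*\le_{st}L_\nu(\kappa_z)$ and $KP^*\le_{st}L_\nu(\kappa_z)$.*

Part (b) is the key bound, since it does not involve $H$. Its proof does not need the distribution of the LIML eigenvalue, which LW identify as an obstacle. Instead it controls the LIML eigenvector by one conditionally normal variable.

One more law is needed. For $1\le d\le q$, let $\lambda_0\le\dots\le\lambda_d$ be the eigenvalues of $Y_0'Y_0$, where $Y_0$ is a $q\times(d+1)$ standard normal matrix. With independent standard normals $N_0,\dots,N_d$, put
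$$K_{q,d}=\sum_{j=0}^d\lambda_jN_j^2/N_0^2 .$$
We can now state the main result.

**Theorem 3.4.** *Let Assumptions 2.1 and 2.2 hold, and let $c>0$.*

*(a) The asymptotic sizes are as follows.*

| Class | $\mathrm{Sz}_J$ | $\mathrm{Sz}_{KP}$ |
|---|---|---|
| $\mathcal C_{\Sigma Q}$ | $\mathbb P(L_q>c)$ | $\mathbb P(R_q>c)$ |
| $\mathcal C_{GQ}$ | $\mathbb P(L_q>c)$ | $\mathbb P(L_q>c)$ |
| $\mathcal C_{\Sigma H}$ | $1$ | $\mathbb P(L_q>c)$, if $k_z\le2k_x$ |
| $\mathcal C_{GH}$, or any larger class | $1$ | $1$ |

*(b) If $k_z>2k_x$, then*
$$\mathbb P(K_{q,k_x}>c)\le\mathrm{Sz}_{KP}(c;\mathcal C_{\Sigma H})\le\mathbb P(L_q>c).$$

*(c) If $k_x=1$, then for every $k_z$,*
$$0\le\mathrm{Sz}_{KP}(c;\mathcal C_{\Sigma H})-\mathbb P(K_{q,1}>c)\le\mathbb P(R_q>c/2)+\mathbb P(R_{2q}>c).$$

*The first row is unchanged if the class is restricted to conditional homoskedasticity. All statements about $\mathcal C_{\Sigma H}$ hold for the subclass with scalar heteroskedasticity.*

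The $KP$ entry in the first row is the bound of Guggenberger et al. (2012). To our knowledge, the other size results are new. All lower bounds are approached with finite, full-rank $C$, and hence within LW's asymptotic framework.

The error in (c) is exponentially small in $c$, while $\mathbb P(K_{q,1}>c)$ is of order $c^{-1/2}$. Part (c) is therefore sharp at large critical values, though not at the conventional ones.

**Corollary 3.5.** *At every critical value, the size of $KP$ under arbitrary scalar heteroskedasticity is at most the size of $J$ under homoskedasticity. If $q=1$, both equal $e^{c/2}\,\mathbb P(R_1>c)$.*

### 3.2 The strength of the heteroskedasticity

The least favourable models for $KP$ have $\kappa\to\infty$. The next two results describe what happens when $\kappa$ is bounded. Let $\mathcal C(\bar\kappa)$ contain all laws with $\kappa\le\bar\kappa$, with no Kronecker restriction.

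**Theorem 3.6.** *For every $c>0$ there is a $\kappa_0>1$, depending only on $(c,k_z,k_x)$, such that*
$$\mathrm{Sz}_{KP}(c;\mathcal C(\kappa_0))=\mathbb P(R_q>c).$$

Continuity in $\Omega$ would give only approximate validity. Here the size is exactly nominal, for every instrument strength and every direction of departure from homoskedasticity.

For $\alpha\in(0,1)$, let $c_S(\bar\kappa)$ be the infimum of the $c$ with $\mathrm{Sz}_S(c;\mathcal C(\bar\kappa))\le\alpha$.

**Theorem 3.7.** *As $\bar\kappa\to\infty$:*

*(a) All limit points of $c_{KP}(\bar\kappa)/\bar\kappa$ lie in $[\chi^2_{1-\alpha}(q),\chi^2_{1-\alpha}(k_z)]$. If $k_x=1$, the ratio converges to $\chi^2_{1-\alpha}(q)$.*

*(b) The ratio $c_J(\bar\kappa)/\bar\kappa^2$ stays bounded away from zero and infinity. This remains true under scalar heteroskedasticity, where $c_{KP}(\bar\kappa)$ is bounded.*

## 4 Implications for the Monte Carlo evidence

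In both of LW's designs, the two errors are multiplied by a common function of the instruments. Both designs therefore lie in $\mathcal C_{\Sigma H}$. LW observe that $KP$ reacts much less than $J$ to the strength of the heteroskedasticity. Theorems 3.4 and 3.7 prove a worst-case version of this on that class. The last row of Theorem 3.4 shows that the protection is lost outside it.

The distortions can be large even inside the class. For $q=1$ and $c=3.841$, Corollary 3.5 gives a size of $0.341$, and a 5% size requires a critical value of about $253$. For $q=3$ and $c=7.815$,
$$\mathbb P(L_3>c)=\frac2\pi\int_{-\infty}^{\infty}e^{-cx^2/2}\,\frac{1+cx^2/2}{(1+x^2)^2}\,dx\approx0.641 .$$
This is the size of $J$ under homoskedasticity, and an upper bound for $KP$ under scalar heteroskedasticity.

The three indices are unchanged when $\varepsilon_i$ is replaced by the reduced-form errors. They can therefore be estimated from least squares residuals, however weak the instruments are.

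## 5 Conclusion

We have turned the pointwise limits of $J$ and $KP$ into a uniform approximation and determined their worst cases. The results support preferring $KP$ to $J$. It has exact size near homoskedasticity, it remains bounded in distribution under scalar heteroskedasticity, and its critical value needs a smaller order of correction. However, no fixed critical value makes either test robust to weak instruments and general heteroskedasticity together.

We have not found the exact size of $KP$ on $\mathcal C_{\Sigma H}$ when $k_z>2k_x$, and our proof gives no numerical value for $\kappa_0$. Serially dependent data are not covered.

# Appendix

## A Proofs for Section 3

Let $\omega=\Xi\psi$ and $\mathcal X=\operatorname{col}(\Xi)\cap\omega^\perp$. The first-order condition for $\psi$ makes $A\psi$ a positive multiple of $\Xi'\omega$. The constraint in (3.1) therefore says that $\Xi\phi\in\omega+\mathcal X$. If $U$ is an orthonormal basis of $\mathcal X^\perp$, then
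$$s=\omega'U(U'\Omega_\psi U)^{-1}U'\omega\ \ge\ \frac{|\omega|^4}{\omega'\Omega_\psi\omega},\tag{A.1}$$
where the inequality is Cauchy–Schwarz. We use three elementary facts.

**(F1)** The value of $s$ is unchanged by rescaling $A$. It is also unchanged by
$$(\Xi,A,\Omega)\mapsto\big(O\Xi B,\ B'AB,\ (B'\otimes O)\Omega(B\otimes O')\big)$$
for orthogonal $O$ and nonsingular $B$. Since $\mathbb E\Xi$ has rank at most $k_x$, a further rotation of the columns always makes the first column centred.

**(F2)** Suppose a normal vector has variance at least $I$. Conditional on some of its coordinates in an orthonormal basis, the others are normal with variance at least $I$. Indeed, their conditional precision is a principal submatrix of the precision. This can be iterated, with bases that depend on the variables already conditioned on.

**(F3)** Suppose $0\le\rho\le_{st}xR_\nu$ is $\mathcal G$-measurable, and that given $\mathcal G$, $\xi$ is normal with variance at least one. Then $\rho+\rho^2/\xi^2\le_{st}L_\nu(x)$, because $\mathbb P(|\xi|<t\mid\mathcal G)\le\mathbb P(|N|<t)$ for all $t$.

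The next lemma handles strongly identified directions. A homoskedastic analogue of its last statement is Proposition 1 of Hoekstra and Windmeijer (2026). The superscript $+$ denotes the Moore–Penrose inverse.

**Lemma A.1.** *Suppose $\Xi_n\operatorname{diag}(I,\Lambda_n)\to[\Xi_w\ \ O]$, which has full column rank. Here $\Lambda_n\to0$ is nonsingular and $O'O=I$, and both may be empty. Let $A_n\to A$ and $\Omega_n\to\Omega>0$. Let $\Upsilon$ be $(M_O\Xi_w)^+$ with a zero row appended for each column of $O$, and suppose the largest eigenvalue of $\Upsilon'A\Upsilon$ is positive and simple.*

*Then, with $|\omega_n|=1$ and suitable signs, $\psi_n$ has a nonzero limit and $s(\Xi_n,A_n,\Omega_n)$ converges. Its limit is positive and homogeneous of degree two in $\Xi_w$. If $O$ consists of the last coordinate vectors, the limit is $s$ for the smaller problem obtained by deleting those rows and the last columns.*

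**Proof.** Put $D_n=\operatorname{diag}(I,\Lambda_n)$. By partitioned regression, $\Xi_n^+=D_n(\Xi_nD_n)^+\to\Upsilon$. The projection $P_{\Xi_n}=P_{\Xi_nD_n}$ also converges. Now $\omega_n$ is the leading eigenvector of $\Xi_n^{+\prime}A_n\Xi_n^+$, and
$$\psi_n=\Xi_n^+\omega_n,\qquad U_nU_n'=I-P_{\Xi_n}+\omega_n\omega_n'.$$
All three therefore converge, and (A.1) gives the limit of $s$. Multiplying $\Xi_w$ by $t$ divides the limit of $\psi_n$ by $t$ and leaves the other two limits unchanged. In the last case the three limits are those of the smaller problem, padded with zeros. ∎

**Proof of Lemma 3.1.** We have $\hat u=W\psi$ with $\psi=(1,-(\hat\beta-\beta)')'$. This $\psi$ maximises $\psi_1^2/|\Xi_n\psi|^2$ for 2SLS and $\psi'\hat\Sigma\psi/|\Xi_n\psi|^2$ for LIML.

In both cases $\operatorname{col}(\hat X)=\operatorname{col}(P_ZW)\cap\hat u^\perp$. For 2SLS this follows from the normal equations. For LIML, partitioned regression gives $\hat X=P_Z(X-\hat ub')$ with $b=X'M_Z\hat u/\hat u'M_Z\hat u$. The first-order condition makes $W'P_Z\hat u$ proportional to $W'M_Z\hat u$, so $\hat u'\hat X=0$.

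We may thus take $\tilde z_i=U'\hat z_i$. Then $S_r(\hat\beta)$ is (A.1) with $\hat\Omega_\psi=n^{-1}\sum_i\hat u_i^2\hat z_i\hat z_i'$. ∎

**Proof of Theorem 3.2.** As in Andrews, Cheng and Guggenberger (2020), it suffices to show that every sequence of parameters has a subsequence along which the difference vanishes.

Rotate the regressors so that $\sqrt n\,\Pi_n=O_n\operatorname{diag}(d_{jn})$, with $O_n'O_n=I$ and $d_{jn}$ nondecreasing in $j$. Pass to a subsequence along which $O_n\to O_\infty$, $\Sigma_n\to\Sigma$, $\Omega_n\to\Omega$ and $d_{jn}\to d_j\in[0,\infty]$. Let $\Lambda_n$ be diagonal with the entries $1/d_{jn}$ for which $d_j=\infty$, and let $O$ hold the corresponding columns of $O_\infty$. We have
$$\Xi_n=\hat Q^{1/2}[0\ \ \sqrt n\,\Pi_n]+\hat Q^{-1/2}n^{-1/2}\sum_iz_i\varepsilon_i'.$$
The law of large numbers and Lyapunov's theorem give $\hat\Sigma\to_p\Sigma$ and $\Xi_n\operatorname{diag}(I,\Lambda_n)\to_d[\Xi_w\ \ O]$, where $\Xi_w$ is normal with nonsingular variance. The Gaussian matrix $\Xi$ has the same limit.

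Since $\Xi_w$ has a density, the conditions of Lemma A.1 hold almost surely. For $J$, the matrix $\Upsilon'A\Upsilon$ has rank one. For $KP$, its nonzero eigenvalues are those of $\Sigma_{ww}(\Xi_w'M_O\Xi_w)^{-1}$, where $\Sigma_{ww}$ is the leading block of $\Sigma$, and these are almost surely distinct. Hence, up to sign, $\psi_n$ converges in distribution to a nonzero vector.

Write $w_i'\psi_n=\varepsilon_i'\psi_n+z_i'\pi_n$ with $\pi_n=[0\ \ \Pi_n]\psi_n$. Multiplying the last display by $\psi_n$ and using $|\omega_n|=1$ gives $\pi_n=O_p(n^{-1/2})$. The moment bounds then yield $\hat\Omega_{\psi_n}=\Omega_{\psi_n}+o_p(1)$.

By Lemmas 3.1 and A.1 and the extended continuous mapping theorem, $S$ and $S^*$ have the same limit law. The limit is a positive homogeneous function of $\Xi_w$, so its level sets have Lebesgue measure zero and the law has no atoms. Pólya's theorem gives uniformity in $c$. ∎

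**Proof of Lemma 3.3.** We prove (c) first.

*(c)* By (F1), assume $I\le\Omega\le\kappa_zI$ and $\Xi=[g\ \ T]$ with $\mathbb Eg=0$. In the Kronecker case we can also assume $\Omega=I\otimes H$. The matrix $A\ge0$ is arbitrary, so the argument covers both statistics. Put
$$\rho=|M_Tg|^2,\qquad t=(T'T)^{-1/2}T'g,\qquad \mathcal G=\sigma(T,M_Tg).$$
In general $\rho\le|g|^2\le_{st}\kappa_zR_{k_z}$. In the Kronecker case $g$ is independent of $T$, so $\rho\le_{st}\kappa_zR_q$. By (F2), given $\mathcal G$, $t$ is normal with variance at least $I$.

Write $\psi=(\psi_1,\psi_2')'$, and set $\eta_1=\sqrt\rho\,\psi_1$ and $\eta_2=(T'T)^{1/2}\psi_2+t\psi_1$. Then $|\eta|=|\Xi\psi|$, which we normalise to one. Taking $\phi=\psi$ in (3.1) gives
$$s\le|\psi|^{-2}\le\rho/\eta_1^2 .$$

Partition $A^{1/2}=[a_1\ \ A_2]$. Then $A^{1/2}\psi=[x\ \ \Phi]\eta$, where
$$\Phi=A_2(T'T)^{-1/2},\qquad x=(a_1-\Phi t)/\sqrt\rho .$$
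So $\eta$ is a leading right singular vector of $[x\ \ \Phi]$. Call its singular value $\sigma$. If $\Phi=0$, then $\eta_1^2=1$ and we are done.

Otherwise let $\sigma_0$ and $\ell$ be the leading singular value and left singular vector of $\Phi$. The vector $\sigma\eta_2$ equals $\Phi'$ times a unit vector, so $\sigma|\eta_2|\le\sigma_0$. Also
$$\sigma^2\ge|\ell'[x\ \ \Phi]|^2=(\ell'x)^2+\sigma_0^2 .$$
Together these give
$$\eta_1^{-2}\le1+\frac{\sigma_0^2}{(\ell'x)^2}=1+\frac{\rho}{\xi^2},\qquad \xi=\frac{\ell'(a_1-\Phi t)}{\sigma_0}.$$
Since $|\Phi'\ell|=\sigma_0$, (F3) applies.

*(a)* Assume $\Sigma=I$ and $I\le\Omega\le\kappa I$. Then $KP^*\le\sigma_{\min}^2(\Xi)\le|g|^2\le_{st}\kappa R_{k_z}$.

If $\Omega=G\otimes H$, then $\sigma^2_{\min}(\Xi)\le\lambda_{\max}(G)\,\sigma^2_{\min}(\Xi G^{-1/2})$. Rotate $\Xi G^{-1/2}$ to the form $[g\ \ T]$, with $g$ centred and independent of $T$. Its smallest squared singular value is at most $|M_Tg|^2\le_{st}\lambda_{\max}(H)R_q$. Finally, $\lambda_{\max}(G)\lambda_{\max}(H)\le\kappa$.

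*(b)* Assume $\Sigma=I$ and put $Y=H^{-1/2}\Xi$, so that $I\le\operatorname{Var}(\operatorname{vec}Y)\le\kappa_\varepsilon I$. Take $\psi$ to be the unit eigenvector of $Y'HY$ for its smallest eigenvalue. Since $\Omega_\psi\ge H$, the choice $\phi=\zeta/\zeta'\psi$ in (3.1) gives
$$KP^*\le|Y\zeta|^2/(\zeta'\psi)^2\quad\text{for any unit vector }\zeta.\tag{A.2}$$

We now choose $\zeta$. In the Kronecker case, take $H$ proportional to the second factor of $\Omega$. The rows of $Y$ are then independent with a common variance. Rotate them so that the first $q$ are centred. Let $Y_1$ be the last $k_x$ rows, and let $\zeta$ be a measurable function of $Y_1$ with $Y_1\zeta=0$. In the general case, let $Y_1$ be empty and let $\zeta$ be a null vector of $\mathbb EY$.

In both cases $g=Y\zeta$ vanishes outside its first $\nu$ coordinates, and $\rho=|g|^2\le_{st}\kappa_\varepsilon R_\nu$. Complete $\zeta$ to an orthonormal basis that depends only on $Y_1$. In this basis $Y=[g\ \ T]$, and (A.2) reads $KP^*\le\rho/\psi_1^2$. Put
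$$t=T'g/\sqrt\rho,\qquad \mathcal G=\sigma(Y_1,g,M_gT).$$
By (F2), given $\mathcal G$, $t$ is normal with variance at least $I$.

With $h=g'Hg$,
$$\frac{Y'HY}{h}=\begin{pmatrix}1\\ \tau\end{pmatrix}\begin{pmatrix}1\\ \tau\end{pmatrix}'+\begin{pmatrix}0&0\\0&\Gamma\end{pmatrix},\qquad \tau=\frac{T'Hg}{h},\qquad \Gamma=\frac1hT'\Big(H-\frac{Hgg'H}{h}\Big)T>0.$$
Substitute $T=gt'/\sqrt\rho+M_gT$. The middle matrix in $\Gamma$ annihilates $g$, so $\Gamma$ is $\mathcal G$-measurable. So is $\tau-t/\sqrt\rho$.

Let $\gamma$ be the smallest eigenvalue of $\Gamma$, let $\varphi$ be a $\mathcal G$-measurable unit eigenvector for it, and put $\tau_1=\varphi'\tau$. The Rayleigh quotient of $Y'HY/h$ at $(-\tau_1,\varphi')'$ equals $\gamma/(1+\tau_1^2)$. At the minimiser $\psi$ it is at least $\gamma(1-\psi_1^2)$. Hence $\psi_1^{-2}\le1+\tau_1^{-2}$, and
$$KP^*\le\rho+\rho^2/\xi^2,\qquad \xi=\sqrt\rho\,\tau_1 .$$
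Given $\mathcal G$, $\xi$ is $\varphi't$ plus a constant, so (F3) applies. ∎

**Proof of Theorem 3.4.** The upper bounds in (a) and (b) follow from (3.2) and Lemma 3.3. We construct the lower bounds and then prove (c).

*Step 1: admissible models.* Every example below has $\Omega=\sum_jG_j\otimes e_je_j'$ with $G_j>0$. Such an $\Omega$ is compatible with any $\Sigma>0$, up to a scale factor that (F1) absorbs into $C$.

To see this, let $z_i=0$ with probability $1/2$, and otherwise let it be uniform on the points $\pm\sqrt{2k_z}\,e_j$. At these points let $\varepsilon_i\sim N(0,tG_j)$. At $z_i=0$ let $\varepsilon_i\sim N(0,2\Sigma-tk_z^{-1}\sum_jG_j)$, with $t>0$ small. The second moments are then $I$, $\Sigma$ and $t\Omega$. The heteroskedasticity is scalar if every $G_j$ is proportional to $\Sigma$. When $\kappa=1$ we can instead take $\varepsilon_i$ independent of $z_i$.

By Lemma A.1, an example extends to larger $k_x$ with the same $q$. We add equally many rows and columns, with mean $bI$ in the new diagonal block, and let $b\to\infty$. In the Kronecker examples we extend $G$ and $H$ diagonally by one of their eigenvalues, which preserves the class and $\kappa$. Reducing all the way to $k_x=0$ gives the law $\chi^2(q)$, and so the first $KP$ entry.

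*Step 2: the $J$-test.* Let $k_x=1$, $\Sigma=I$ and $\Omega=I\otimes H$, with $H=\operatorname{diag}(\kappa I_q,1)$. Let $H^{-1/2}\Xi=[Y_y\ \ Y_x]$ have mean $e_{k_z}(b,1/b)$. Subtracting $b^2$ times the second column from the first centres it and preserves $A=e_1e_1'$, so this model is admissible by (F1). From (3.1),
$$J^*=\frac{|M_{Y_x}Y_y|^2}{1+(Y_x'HY_y/Y_x'HY_x)^2}.$$
As $b\to\infty$, $Y_y/b\to e_{k_z}$ and $Y_x$ tends to a standard normal vector. Let $N$ be its last entry and $R_q$ the sum of its other squared entries. Then
$$J^*\to_d\frac{R_q(\kappa R_q+N^2)^2}{N^2(R_q+N^2)}.\tag{A.3}$$
This is $L_q$ when $\kappa=1$, and it diverges as $\kappa\to\infty$. This completes the $J$ column.

*Step 3: $KP$ on $\mathcal C_{GQ}$.* Take any model with $\Omega=G\otimes I$, and let $\Sigma=e_1e_1'+tI$. As $t\to0$, Lemma A.1 shows that $KP^*\to s(\Xi,e_1e_1',G\otimes I)$. This is $J^*$ in a homoskedastic model, so Step 2 applies.

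*Step 4: $KP$ on $\mathcal C_{\Sigma H}$.* Let $d=\min(k_x,q)$. By Step 1 we may assume $k_x=d$. Take $\Sigma=I$ and $\Omega=I\otimes H$, with $H=\operatorname{diag}(I_q,b^{-4}I_d)$. Let the first $q$ rows $Y_0$ of $Y=H^{-1/2}\Xi$ be centred, and let the other rows have mean $[0\ \ bI_d]$.

For unit $\psi$, (3.1) gives $KP^*=1/\psi'(Y'Y)^{-1}\psi$. As $b\to\infty$,
$$Y'HY\to Y_0'Y_0,\qquad (Y'Y)^{-1}\to e_1e_1'/|Y_0e_1|^2 .$$
Hence $KP^*\to|Y_0e_1|^2/\psi_1^2$, where $\psi$ is now the eigenvector of $Y_0'Y_0$ for its smallest eigenvalue. This eigenvalue is simple because $d\le q$. By rotational invariance, the eigenvectors can be taken Haar distributed and independent of the eigenvalues. The limit therefore has the law of $K_{q,d}$.

If $d=q$, write $Y_0=[g\ \ T]$ with $T$ square. Then $\psi$ is a null vector of $Y_0$, so $\psi_1^{-2}=1+g'(TT')^{-1}g$. The ratio $|g|^2/g'(TT')^{-1}g$ is $\chi^2(1)$ and independent of $g$ (Muirhead, 1982, Theorem 3.2.12). Thus $K_{q,q}$ has the law of $L_q$.

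*Step 5: $KP$ on $\mathcal C_{GH}$.* Let $k_x=1$, $\Sigma=I$, $G=\operatorname{diag}(1,t^2)$, $H=\operatorname{diag}(I_q,t^2)$ and $C=be_{k_z}$. As $t\to0$,
$$\Xi\to\begin{pmatrix}g&0\\0&b\end{pmatrix},\qquad g\sim N(0,I_q).\tag{A.4}$$
On the event $|g|>b>0$ we have $\psi\to e_2$ and $\omega\to be_{k_z}$. So $\omega'\Omega_\psi\omega=(\psi'G\psi)(\omega'H\omega)\to0$, and $KP^*\to\infty$ by (A.1). The size is therefore at least $\mathbb P(R_q>b^2)$. Now let $b\to0$.

*Step 6: part (c).* Use the basis from the proof of Lemma 3.3(b), with $k_x=1$ and $\kappa_\varepsilon=1$. The first $q$ rows $Y_0=[g_0\ \ T_0]$ are standard normal and independent of $Y_1$, and $KP^*>c$ implies $\psi_1^2<\rho/c$. Let $H_0$ be the leading $q\times q$ block of $H$. Completing the square,
$$(a_{jl}):=Y'HY=[g_0\ \ T_0+\mu]'H_0[g_0\ \ T_0+\mu]+\operatorname{diag}(0,\gamma),$$
where $\mu$ and $\gamma\ge0$ depend only on $Y_1$. For a $2\times2$ matrix,
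$$2\psi_1^2=1-\frac{a_{11}-a_{22}}{\sqrt{(a_{11}-a_{22})^2+4a_{12}^2}}.$$
When $\rho<c/2$, the inequality $\psi_1^2<\rho/c$ is therefore equivalent to $a_{22}+\eta|a_{12}|<a_{11}$, for some $\eta>0$ depending only on $\rho/c$.

Setting $\gamma=0$ enlarges this event. Given $g_0$, it then says that $T_0+\mu$ lies in a symmetric convex set. By Anderson (1955), translating a centred normal vector cannot increase the probability of such a set, so we may also set $\mu=0$. Thus
$$\mathbb P(KP^*>c)\le\mathbb P(R_q>c/2)+\mathbb P(|Y_0e_1|^2>c\bar\psi_1^2),$$
where $\bar\psi$ is the unit eigenvector of $Y_0'H_0Y_0$ for its smallest eigenvalue.

Let $\mathcal W=Y_0'Y_0$. By rotational invariance, the last probability equals $\mathbb P\{w'(\mathcal W-c\bar\psi\bar\psi')w>0\}$, with $w$ independent of $Y_0$ and uniform on the unit circle. The matrix in this quadratic form has trace $\operatorname{tr}\mathcal W-c$ and determinant $\det\mathcal W-c\,\bar\psi_\perp'\mathcal W\bar\psi_\perp$, where $\bar\psi_\perp$ is a unit vector orthogonal to $\bar\psi$.

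For a fixed nonpositive trace, the probability over $w$ is nonincreasing in the determinant. On $\{\operatorname{tr}\mathcal W\le c\}$ it is therefore largest when $\bar\psi$ is the eigenvector of $\mathcal W$ for its smallest eigenvalue. That choice gives $K_{q,1}$. Since $\operatorname{tr}\mathcal W\sim\chi^2(2q)$, part (c) follows. ∎

**Proof of Corollary 3.5.** The first claim is contained in Theorem 3.4. Next, $L_q=(R_q+N^2)R_q/N^2$, and the sum $R_q+N^2\sim\chi^2(q+1)$ is independent of $R_q/N^2$. For $q=1$ this gives
$$\mathbb P(L_1>c)=\frac1\pi\int_{-\infty}^\infty\frac{e^{-cx^2/2}}{1+x^2}\,dx=e^{c/2}\,\mathbb P(R_1>c).$$
The same factorisation gives the integral in Section 4. ∎

**Proof of Theorem 3.6.** By (F1), take $\Sigma=I$, $I\le\Omega\le\kappa I$ with $\kappa\le2$, and $C=[0\ \ D]'$ with $D=\operatorname{diag}(d_j)\ge0$. Write $\Xi=[g\ \ T]$, $d=\min_jd_j$ and $p(D,\Omega)=\mathbb P(KP^*>c)$. Let $\bar F$ be the $\chi^2(q)$ survival function.

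*Step 1: a margin under homoskedasticity.* This step quantifies the bound of Guggenberger et al. (2012). Let $\Omega=I$ and $b=(T'T)^{-1}T'g$. Then
$$KP^*=\sigma^2_{\min}(\Xi)\le|M_Tg|^2/(1+|b|^2).$$
Given $T$, the numerator is $\chi^2(q)$ and independent of $b\sim N(0,(T'T)^{-1})$. Hence
$$p(D,I)\le\mathbb E\,\bar F\big(c+cN^2/\sigma^2_{\min}(T)\big),$$
with $N$ independent of $T$. On the event $\{|T-C|\le1,\ |N|\ge1\}$, the argument of $\bar F$ is at least $c+c/(1+d)^2$. This event has a fixed positive probability, so for some constant $a>0$,
$$p(D,I)\le\bar F(c)-a/(1+d)^2 .\tag{A.5}$$

*Step 2: an expansion for large $d$.* Let $\lambda=(1/d_j)_j$ and $\Lambda=\operatorname{diag}(\lambda)$. We claim that, uniformly in $I\le\Omega\le2I$,
$$p(D,\Omega)=\bar F(c)+\lambda'B(\Omega)\lambda+o(|\lambda|^2),\tag{A.6}$$
with $B$ continuous.

Put $\tilde T=T\Lambda=[0\ \ I]'+(T-C)\Lambda$ and $\psi=(1,-b'\Lambda)'$. The eigenvector equation is
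$$\tilde T'(g-\tilde Tb)+\frac{|g-\tilde Tb|^2}{1+|\Lambda b|^2}\,\Lambda^2b=0 .$$
At $\lambda=0$ its derivative in $b$ is $-I$. The implicit function theorem gives a smooth solution for $|\Psi|\le1$ and small $|\lambda|$. Its eigenvalue is bounded. By interlacing, all eigenvalues but the smallest are at least $\sigma_{\min}^2(T)\to\infty$, so this solution is the required eigenvector.

The space $\mathcal X$ is spanned by the columns of $\tilde T+gb'\Lambda^2$. By (A.1), $KP^*=f(\Psi,\lambda,\Omega)$ is then smooth on this region. At $\lambda=0$ it equals $\rho^2=g_0'\operatorname{Var}(g_0)^{-1}g_0$, where $g_0$ holds the first $q$ entries of $g$.

Homogeneity gives $f(t\Psi,\lambda,\Omega)=t^2f(\Psi,t\lambda,\Omega)$ for $t>0$. So, whenever $|\Psi||\lambda|$ is small,
$$KP^*=\rho^2+f_1+f_2+O(|\Psi|^5|\lambda|^3),$$
where $f_j$ is a form of degree $j$ in $\lambda$. Its coefficients are smooth and homogeneous of degree $j+2$ in $\Psi$, and hence are homogeneous polynomials. They depend continuously on $\Omega$.

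Write $\Psi=\rho w+\Psi^\perp$, where $\rho w=\mathbb E[\Psi\mid g_0]$. The variables $\rho$, $w$ and $\Psi^\perp$ are independent, $\rho^2\sim\chi^2(q)$, and $w$ is bounded. Discard the event that $\rho$ or $|\Psi^\perp|$ exceeds $|\lambda|^{-1/20}$, which has probability $o(|\lambda|^2)$.

On the remaining event the error term is $O(|\lambda|^{11/4})$, and both $f_1+f_2$ and its derivative in $\rho$ are uniformly $o(1)$. Solving for $\rho$ shows that the event $KP^*>c$ lies between two events of the form
$$\rho>\sqrt c+a_1+a_2\pm O(|\lambda|^{5/2}).$$
Here $a_j$ is a form of degree $j$ in $\lambda$, with coefficients polynomial in $(w,\Psi^\perp)$ and continuous in $\Omega$. In particular,
$$a_1=-f_1(\sqrt c\,w+\Psi^\perp)/(2\sqrt c).$$
This is odd in $(w,\Psi^\perp)$, so $\mathbb Ea_1=0$. Integrating over $\rho$ and expanding its survival function to second order proves (A.6).

*Step 3: conclusion.* By (A.5) and (A.6), $\lambda'B(I)\lambda\le-a\max_j\lambda_j^2$ for all $\lambda$ with nonnegative entries. By continuity of $B$, there are $\kappa_1>1$ and $d^*$ such that $p(D,\Omega)\le\bar F(c)$ whenever $\kappa\le\kappa_1$ and $d\ge d^*$.

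For $d\le d^*$, use $KP^*\le\sigma^2_{\min}(\Xi)$ and (A.5) to get
$$p(D,\Omega)\le\bar F(c)-\frac{a}{(1+d^*)^2}+\mathrm{TV}\big(N(0,\Omega),N(0,I)\big).$$
The total variation distance tends to zero as $\kappa\to1$, and it does not depend on $D$. So $p\le\bar F(c)$ for all $D$ once $\kappa$ is close enough to one. By (A.6), $\bar F(c)$ is approached as $d\to\infty$. ∎

**Proof of Theorem 3.7.** *(b)* Lemma 3.3(c) bounds $J^*$ by $\bar\kappa^2L_{k_z}$. With $\kappa=\bar\kappa$, the limit in (A.3) is at least $\bar\kappa^2R_q^3/\{N^2(R_q+N^2)\}$, and it arises under scalar heteroskedasticity. The statement about $KP$ is Lemma 3.3(b).

*(a)* The upper limit $\chi^2_{1-\alpha}(k_z)$ follows from Lemma 3.3(a). For the lower limit, take $k_x=1$, $\Sigma=I$, $C=be_{k_z}$ and
$$\Omega=\bar\kappa^{-1}I+(1-\bar\kappa^{-1})\,e_1e_1'\otimes\operatorname{diag}(I_q,0).$$
Then (A.4) holds with error $O_p(\bar\kappa^{-1/2})$. On $|g|>b$, both $\psi_1$ and the first $q$ entries of $\omega$ are $O_p(\bar\kappa^{-1/2})$. Thus $\omega'\Omega_\psi\omega=|\omega|^2/\bar\kappa+O_p(\bar\kappa^{-2})$, and (A.1) gives $KP^*/\bar\kappa\ge b^2+o_p(1)$. This event has probability $\mathbb P(R_q>b^2)$, which exceeds $\alpha$ if $b^2<\chi^2_{1-\alpha}(q)$. For larger $k_x$, extend the example as in Step 1 of the proof of Theorem 3.4, giving the new entries variance $1/\bar\kappa$.

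It remains to show that, for $k_x=1$ and $x>0$,
$$\limsup_m\mathbb P(KP^*>\kappa_mx)\le\mathbb P(R_q>x)$$
along any sequence with $\kappa_m\to\infty$, $\Sigma=I$ and $\kappa_m^{-1}I\le\Omega_m\le I$. We may assume $\Omega_m\to\Omega$. For unit $\psi$ we have two bounds:
$$KP^*\le\kappa_m\sigma^2_{\min}(\Xi),\qquad KP^*\le|\Xi e_1|^2/\lambda_{\min}(\Omega_{m,\psi}).$$

If $\Omega_{e_1}$ is singular, the limit of $|\Xi e_1|^2$ is dominated by $R_q$, and the first bound suffices. So let $\Omega_{e_1}$ be nonsingular. If $|C_m|\to\infty$, then $\psi\to_pe_1$ up to sign, and the second bound gives $KP^*=O_p(1)$. We may therefore assume that $\Xi$ converges to a possibly degenerate normal matrix $\Xi_\infty$.

The function $\det\Omega_\phi$ is a nonzero binary form in $\phi$, so it vanishes in only finitely many directions. If almost surely none of them is an eigenvector of $\Xi_\infty'\Xi_\infty$, the second bound again gives $KP^*=O_p(1)$.

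Otherwise, for one such unit vector $\phi$, the vectors $g_1=\Xi_\infty\phi$ and $g_2=\Xi_\infty\phi_\perp$ are orthogonal with positive probability. Since $g_1'g_2$ is a polynomial in normal variables, they are orthogonal almost surely. Let $V_{jl}=\operatorname{Cov}(g_j,g_l)$. Every block of $\Omega$ is symmetric, so $V_{12}$ is symmetric, and
$$0=\operatorname{Var}(g_1'g_2)\ge\operatorname{tr}(V_{11}V_{22})+\operatorname{tr}(V_{12}^2).$$
Both terms are nonnegative. Hence $V_{12}=0$, and $g_1$ and $g_2$ are independent.

If $\mathbb Eg_1=0$, then $|g_1|^2\le_{st}R_q$, because $V_{11}=\Omega_\phi\le I$ is singular. If $\mathbb Eg_1\ne0$, then $g_2'\mathbb Eg_1=\mathbb E[g_1'g_2\mid g_2]=0$, so $g_2$ lies in a hyperplane. Its mean is both parallel and orthogonal to $\mathbb Eg_1$, and so is zero. Hence $|g_2|^2\le_{st}R_q$. In either case $\sigma^2_{\min}(\Xi_\infty)\le_{st}R_q$, and the first bound completes the proof. ∎
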